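# A SHARP CONVEXITY THRESHOLD FOR THE OPTIMAL ALLOCATION OF EFFORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Effort is divided among $n$ independent tasks, each with its own concave learning curve, and at least $m\ge2$ of them must succeed. We show that the probability of this event is quasi-concave in the allocation whenever no feasible allocation gives more than $m-2+1/m$ expected successes. For $n>m$ the constant is sharp. For piecewise linear curves it is also a computational threshold: up to it, the problem can be solved to accuracy $\varepsilon$ in time polynomial in the input and in $\log(1/\varepsilon)$, while under any larger bound this is NP-hard. If the curves satisfy a uniform strengthening of concavity and stay away from 1, no bound on the budget is needed: a solution of the first-order conditions is optimal whenever its success probability lies in $(0,1-\delta]$, where $\delta$ is exponentially small in $m$. Under such hypotheses on both sides, two candidates who maximize their chances of carrying a large finite electorate have a pure equilibrium, unless one of them can guarantee victory with probability $1-\delta$. Versions of the last two results hold for bounded, aperiodic integer weights.

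**§1. Introduction.** A student has a fixed number of hours in which to prepare $n$ questions, and passes if at least $m$ answers are right. Some topics come more easily than others, and no hour spent on a topic helps more than the hour before it. How should the hours be shared out? Grofman and Owen (1987) posed this problem for arbitrary learning curves, wrote down its first-order conditions, and then restricted themselves to identical linear curves. We take up the general problem and ask when those conditions solve it.(1)

---

(1) For identical curves the problem is old. The reduction in the linear case goes back to Hoeffding (1956). Gleser (1975) and Boland and Proschan (1983) found regions where the passing probability is Schur-concave. Derman, Lieberman and Ross (1974) showed that equal shares are best if the common curve $f$ has $\log(1-f)$ convex. All these arguments rely on the tasks being interchangeable. For unequal curves, the closest result we know is that of Kuang, Lu and Zhu (2026, Remark 4): under simple majority, the probability of success is log-concave if the odds $f_i/(1-f_i)$ are concave. Such curves form a proper part of class 0 below, and on that part their conclusion is stronger than ours. Our result for class 0 can also be derived from the theory of Brändén and Huh (2020). The main interest lies in the classes $\gamma>0$.

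---

Let $X_1,\dots,X_n$ be independent indicators with means $p_i=1-q_i$, let $S$ be their sum, and let $1\le m\le n$. The probability of passing is

$$F(p)=P(S\ge m).\tag{1}$$

Write $S_i$ and $S_{il}$ for the sum with the indicated terms left out. The partial derivatives of $F$ are $F_{ii}=0$ and

$$F_i=P(S_i=m-1),\qquad F_{il}=P(S_{il}=m-2)-P(S_{il}=m-1)\quad(i\ne l).\tag{2}$$

The student chooses $x\ge0$ with $\sum x_i\le\alpha$ and obtains $p_i=f_i(x_i)$, where $f_i$ is non-decreasing. For differentiable curves the first-order conditions are

$$\sum x_i=\alpha,\qquad F_i\,f_i'(x_i)\le\lambda,\ \text{ with equality if }x_i>0.\tag{3}$$

More generally, we let $x$ range over any convex set $D$, allow each $p_i$ to depend on all of $x$, and put $V(x)=F(p(x))$.

To measure how fast returns diminish, set

$$g_\gamma(p)=\frac{1-(1-p)^\gamma}{\gamma}\quad(0<\gamma\le1),\qquad g_0(p)=-\log(1-p).\tag{4}$$

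We say that $p_i$ is *of class $\gamma$* if $g_\gamma(p_i(x))$ is finite and concave on $D$. The classes grow with $\gamma$. Class 1 consists of all concave curves, and class 0 contains $1-e^{-x}$ and $x/(1+x)$. A smooth $p_i<1$ is of class $\gamma$ when the matrix $q_i\nabla^2p_i+(1-\gamma)\nabla p_i\nabla p_i^{T}$ is negative semidefinite. Thus uniformly strongly concave curves with bounded gradients, bounded away from 1, share a class $\gamma<1$.

In §2 we bound the curvature of the level surfaces of $F$ by a single ratio of probabilities. In §3 we deduce that, for concave curves, every solution of (3) with $V>0$ is optimal if the expected score cannot exceed

$$\frac{(m-1)^2}{m}=m-2+\frac1m .$$

We also find the sharp bound for each class $\gamma>0$, and a result free of any bound on the expected score when $\gamma<1$. In §4 we show that $(m-1)^2/m$ separates polynomial time from NP-hardness. Questions with unequal marks are treated in §5, and elections in §6.

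**§2. The curvature of the passing probability.** In this section $0<p_i<1$ for all $i$, and

$$\rho=\frac{P(S=m-2)}{P(S=m-1)}.\tag{5}$$

Let $e_j$ be the $j$th elementary symmetric polynomial in $n$ variables, with $e_0=1$ and $e_{n+1}=0$. We use the theorem of Marcus and Lopes (1957): *for $1\le j\le n$, the ratio $e_j/e_{j-1}$ is concave on the positive orthant.* Since $e_j$ is a product of such ratios, $\log e_j$ is concave too.

**LEMMA 1.** *If $\sum F_iu_i=0$, then*

$$\sum_{i,l}F_{il}u_iu_l\le\max(1-\rho,0)\sum_i\frac{F_iu_i^2}{q_i}.\tag{6}$$

***Proof.*** Put $s_i=q_i/p_i$, $\Pi=\prod p_i$ and $j=n-m+1$. The probability of exactly $r$ wrong answers is $\Pi e_r(s)$, so $\rho=e_{j+1}(s)/e_j(s)$. Counting wrong answers in (2) likewise gives

$$F_i=\frac{\Pi}{p_i}\,\partial_ie_j(s),\qquad F_{il}=\frac{\Pi}{p_ip_l}\,\partial_i\partial_l(e_{j+1}-e_j)(s).$$

Let $\partial$ denote differentiation in $s$ along the fixed vector $w_i=u_i/p_i$. The hypothesis says that $\partial e_j=0$ at $s$, and the left side of (6) is $\Pi(\partial^2e_{j+1}-\partial^2e_j)$.

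Differentiate the identity $e_{j+1}=\rho e_j$ twice. The cross term vanishes at $s$, and $\rho$ is a concave function of $s$, so

$$\partial^2e_{j+1}=\rho\,\partial^2e_j+e_j\,\partial^2\rho\le\rho\,\partial^2e_j .$$

Hence

$$\sum F_{il}u_iu_l\le(\rho-1)\,\Pi\,\partial^2e_j.\tag{7}$$

Since $\log e_j$ is concave and $\partial e_j=0$, we have $\partial^2e_j\le0$. This settles the case $\rho\ge1$.

For $\rho<1$, evaluate $e_j$ at the point with coordinates $s_i\exp(tw_i/s_i)$. The result is a positive combination of exponentials in $t$, and so is convex. Its second derivative at $t=0$ gives

$$-\Pi\,\partial^2e_j\le\Pi\sum_i\frac{w_i^2}{s_i}\,\partial_ie_j=\sum_i\frac{F_iu_i^2}{q_i}.$$

With (7), this proves (6). Q.E.D.

It remains to learn when $\rho$ can be small. For $\rho=1$, the next lemma is part of the rule of Darroch (1964) for the mode of $S$.

**LEMMA 2.** *If $m\ge2$ and $\rho\le1$, then $\sum p_i\ge(m-1)^2/(m-1+\rho)$.*

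***Proof.*** Let $k=m-1$, and put

$$\pi_i=P(X_i=1\mid S=k),\qquad\sigma_i=P(X_i=1\mid S=k-1).$$

Then $\sum\pi_i=k$ and $\sum(\pi_i-\sigma_i)=1$. The distribution of $S_i$ is log-concave by Newton's inequalities, and it follows that $\pi_i\ge\sigma_i$. Expressing $P(S_i=k-1)$ through each of the two conditionings gives $\pi_iq_i/p_i=\rho(1-\sigma_i)$. Therefore

$$\sum\frac{\pi_i^2}{p_i}=\sum\pi_i^2+\rho\sum\pi_i(1-\pi_i)+\rho\sum\pi_i(\pi_i-\sigma_i)\le k+\rho .$$

By the Cauchy–Schwarz inequality, $k^2\le(k+\rho)\sum p_i$. Q.E.D.

**LEMMA 3.** *Let $m\ge2$, $0<\gamma<1$, and $p_i\le1-\eta$ for all $i$. If $\rho<\gamma$, then $F(p)\ge1-\delta$, where*

$$\delta=\exp\left(\theta-\tfrac12\eta(m-2)\theta^2\right),\qquad\theta=\log(1/\gamma).\tag{8}$$

***Proof.*** Multiply all the odds $p_i/q_i$ by $\gamma$, and mark the new law with a prime. Then $\rho'=\rho/\gamma<1$, so by Lemma 2 the new mean $\mu'$ of $S$ is at least $m-2$.

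Let $K(t)=\log E'e^{tS}$. For $0\le t\le\theta$, the second derivative of $K$ is the variance of a sum of indicators whose means lie between $p_i'$ and $p_i$. It is thus at least $\eta\mu'$, and $K(\theta)\ge\theta\mu'+\eta\mu'\theta^2/2$. Consequently

$$1-F(p)=E'\left[e^{\theta S-K(\theta)};\,S\le m-1\right]\le e^{\theta(m-1)-K(\theta)}\le\delta .$$

Q.E.D.

**§3. The convexity theorem.** We now pass from curvature at a point to convexity in the large. The step from convex level sets to sufficiency of (3) follows Arrow and Enthoven (1961).

**THEOREM 1.** *Let every $p_i$ be of class $\gamma$ on the convex set $D$. Suppose one of the following holds:*

(i) *$\gamma=0$;*

(ii) *$0<\gamma\le1$, $m\ge2$, and $\sum p_i(x)\le(m-1)^2/(m-1+\gamma)$ throughout $D$;*

(iii) *$0<\gamma<1$, $m\ge2$, and all $p_i(x)\le1-\eta$ throughout $D$.*

*Put $\bar v=1$ in the first two cases and $\bar v=1-\delta$ in the third, with $\delta$ as in (8). Then $\{x\in D:V(x)\ge v\}$ is convex for every $v\le\bar v$. Moreover, if $0<V(x^*)\le\bar v$ and $V(x)>V(x^*)$, then*

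$$\liminf_{t\downarrow0}\frac{V(x^*+t(x-x^*))-V(x^*)}{t}>0.\tag{9}$$

*In particular, any local maximum, and any solution of (3), with $0<V\le\bar v$ is a global maximum.*

***Proof.*** Let $\psi$ be the inverse of $g_\gamma$, and apply both maps to vectors coordinatewise. At $y=g_\gamma(p)$, with $q=1-p>0$,

$$\psi'=q^{1-\gamma},\qquad\psi''=-(1-\gamma)\,\psi'^{\,2}/q.\tag{10}$$

Also, $\psi$ is continuously differentiable up to the ends of its interval. Put $y(x)=g_\gamma(p(x))$ and $\tilde F(y)=F(\psi(y))$, and let

$$Y=\{y\ge0:\ y\le y(x)\text{ for some }x\in D\}.$$

The set $Y$ is convex, and the bound assumed in (ii) or (iii) holds for $p=\psi(y)$ at every $y\in Y$.

We first show that $Y_v=\{y\in Y:\tilde F(y)\ge v\}$ is convex for $0<v\le\bar v$. Suppose instead that a segment with ends in $Y_v$ contains a point where $\tilde F<v'<v$. Delete the coordinates that vanish at both ends; at least $m$ remain. Shorten the segment slightly, so that all remaining coordinates are positive on it and $\tilde F>v'$ at its ends. Parametrize it as $\ell(t)$, $0\le t\le1$, and bend it downward:

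$$z_i(t)=\ell_i(t)-\varepsilon(1-t+t^2).$$

For small $\varepsilon>0$ this path lies in $Y$ and has $0<\psi(z_i)<1$. The function $\phi(t)=\tilde F(z(t))$ still exceeds $v'$ at both ends and falls below $v'$ in between. So it has an interior minimum, at which $\phi'=0$, $\phi''\ge0$ and $F<\bar v$.

At that point $\rho\ge\gamma$. This is trivial in case (i), and follows from Lemma 2 in case (ii) and Lemma 3 in case (iii). Let $u_i=d\psi(z_i)/dt$, so that $\sum F_iu_i=\phi'=0$. By (10) and Lemma 1,

$$\phi''=\sum F_{il}u_iu_l-(1-\gamma)\sum\frac{F_iu_i^2}{q_i}-2\varepsilon\sum F_iq_i^{1-\gamma}<0 .$$

This contradiction shows that $Y_v$ is convex. As $y(x)$ is concave and $\tilde F$ is non-decreasing, $\{V\ge v\}$ is convex as well.

Next let $y^*,y\in Y$, with $v=\tilde F(y^*)\in(0,\bar v]$ and $\tilde F(y)>v$. We claim that

$$\nabla\tilde F(y^*)\cdot(y-y^*)>0.\tag{11}$$

Since $0<v<1$, at least $m$ coordinates of $\psi(y^*)$ are positive and at most $m-1$ equal 1. Hence some $i$ has $0<p_i<1$ and $F_i>0$, and so $\nabla\tilde F(y^*)\cdot y^*>0$. For small $\varepsilon>0$ the point $(1-\varepsilon)y$ belongs to the convex set $Y_v$, whence

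$$(1-\varepsilon)\nabla\tilde F(y^*)\cdot y\ge\nabla\tilde F(y^*)\cdot y^*>0 .$$

This gives (11).

Finally, take $y^*=y(x^*)$ and $y=y(x)$. Concavity gives $V(x^*+t(x-x^*))\ge\tilde F(y^*+t(y-y^*))$, so (9) follows from (11). At a local maximum or a solution of (3), no feasible direction can satisfy (9). Q.E.D.

We see, then, that a student whose expected score must fall at least two short of the pass mark faces a quasi-concave problem, however unlike the concave curves may be. Taking $p(x)=x$ shows that $F$ itself is quasi-concave on $\{p\in[0,1]^n:\sum p_i\le(m-1)^2/m\}$. Case (iii) reaches far beyond this region. For example, with $\gamma=1/2$, $\eta=1/10$ and $m=500$, it covers all positive passing probabilities up to $0.9999$.

Class 0 is the natural limit of case (i). Suppose that $f$ is smooth and increasing, and that $g_0(f(x))$ has positive second derivative at some $x_0>0$. With two copies of $f$, $m=1$ and $\alpha=2x_0$, the equal division satisfies (3) and is not optimal. The bound in case (ii) is also exact.

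**THEOREM 2.** *Let $n>m\ge2$, $0<\gamma\le1$, and $b>(m-1)^2/(m-1+\gamma)$. There are curves of class $\gamma$ and a budget for which the expected score never exceeds $b$, but $V$ is not quasi-concave and (3) has a non-optimal solution with $V>0$.*

***Proof.*** Put $k=m-1$, and choose $\bar p$ with $k/(k+\gamma)<\bar p<1$ and $k\bar p<b$. Give $k$ questions the constant curve $\bar p$. Give questions 1 and 2 the curve $\psi$, continued by the value 1, and give the rest the curve 0. The expected score is at most $k\bar p+\alpha$, which is below $b$ for small $\alpha$.

Let $a=\bar p^{\,k}$ and $\rho_0=k(1-\bar p)/\bar p$, so that $\rho_0<\gamma$. Then

$$V=a\left[p_1+p_2-(1-\rho_0)p_1p_2\right]=\frac{a}{1-\rho_0}\left(1-e^{-h(x_1)-h(x_2)}\right),$$

where $h=-\log(1-(1-\rho_0)\psi)$. By (10), $h''(0)=(1-\rho_0)(\gamma-\rho_0)>0$. For small $\alpha$, therefore, the division $(\alpha/2,\alpha/2)$ satisfies (3), yet is worse than both $(\alpha,0)$ and $(0,\alpha)$. Q.E.D.

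**§4. The cost of computation.** Let the $f_i:[0,\alpha]\to[0,1]$ be non-decreasing, concave and piecewise linear, given by rational breakpoints, with $\alpha>0$. Let $\mu^*$ be the largest attainable expected score, which the greedy rule finds. To *solve* the problem will mean to find, for a rational $\varepsilon>0$ given in binary, an allocation whose passing probability is within $\varepsilon$ of the maximum.

**THEOREM 3.** (a) *Instances with $m\ge2$ and $\mu^*\le(m-1)^2/m$ can be solved in time polynomial in the input length and $\log(1/\varepsilon)$.*

(b) *For every fixed $\varepsilon_0>0$, it is NP-hard to solve the instances with $\mu^*\le(m-1)^2/m+\varepsilon_0$. This holds for each fixed $m\ge2$, and also for simple majority, $n=2m-1$.*

***Proof.*** (a) Discard the questions with $f_i(\alpha)=0$. If fewer than $m$ remain, every allocation is optimal. Otherwise, let $C_i(p_i)$ be the least time needed to reach $p_i$, a convex piecewise linear function. With $\gamma=1$, the set $Y$ of Theorem 1 is

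$$Y=\left\{p:\ 0\le p_i\le f_i(\alpha),\ \sum C_i(p_i)\le\alpha\right\}.$$

It contains the box $\prod[0,f_i(\alpha)/n]$.

For rational $v\in(0,1)$, the convex set $Y_v$ has an exact polynomial-time separation procedure. Indeed, $F$ and its gradient are computed exactly by multiplying out $\prod(q_i+p_iz)$, with one factor omitted for each partial derivative. A point $p\notin Y_v$ is then separated as follows.

- If $p\notin Y$, use a violated linear constraint.
- If $p\in Y$ and $0<F(p)<v$, use $\nabla F(p)$, by (11).
- If $p\in Y$ and $F(p)=0$, at least $n-m+1$ coordinates of $p$ vanish. The sum of these coordinates is positive on $Y_v$.

The central-cut ellipsoid method (Grötschel, Lovász and Schrijver, 1988, Theorem 3.2.1) therefore finds a point of $Y_v$, or certifies that its volume is below any prescribed $\omega$, in time polynomial in the data and $\log(1/\omega)$.

Let $p^*$ maximize $F$ on $Y$. Since $0\le F_i\le1$, the set $Y_v$ contains $p^*+\frac{\varepsilon}{2n}(Y-p^*)$ whenever $v\le F(p^*)-\varepsilon/2$. The volume of this set is at least $\prod(\varepsilon f_i(\alpha)/2n^2)$. Bisection on $v$ thus yields $p\in Y$ with $F(p)\ge F(p^*)-\varepsilon$, and we take $x_i=C_i(p_i)$.

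(b) We reduce from Subset Sum, using the familiar penalty $\sum z_i(d_i-z_i)$ (see Sahni, 1974). Let $d_1,\dots,d_N$ be positive integers with sum $L$, and let the integer target $R$ satisfy $0<R<L$. Fix a positive rational $\epsilon\le\min(\varepsilon_0,1)/2$, and put

$$\bar p=\frac{m-1+\epsilon}{m},\qquad a=\bar p^{\,m-1},\qquad\kappa=\frac12\left(1-\frac{(m-1)(1-\bar p)}{\bar p}\right),\qquad\tau=\frac{a\kappa\epsilon}{200L^3}.$$

Note that $0<\kappa<1/2$. Take $m-1$ questions with the constant curve $\bar p$, and $N$ questions with

$$p_i=\tau z_i,\qquad z_i=\min\left(\frac{x_i}{1+\tau\kappa d_i},\,d_i\right).$$

The budget is $R$. Then $\mu^*\le(m-1)\bar p+\tau L\le(m-1)^2/m+\varepsilon_0$. By monotonicity we need only consider those $z$ with $0\le z_i\le d_i$ and

$$Z:=\sum z_i=R-\tau\kappa\sum d_iz_i .$$

Let $\Gamma(s)$ be the probability of passing when exactly $s$ of the $N$ questions are right. By Newton's difference formula,

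$$V=\sum_j\Delta^j\Gamma(0)\,e_j(\tau z).$$

Here $\Gamma(0)=0$, $\Delta\Gamma(0)=a$, $\Delta^2\Gamma(0)=-2a\kappa$ and $|\Delta^j\Gamma(0)|\le2^j$. The terms with $j\ge3$ total at most $8\tau^3L^3$ in absolute value. Also $|Z-R|\le\tau L^2/2$, so $|Z^2-R^2|\le\tau L^3$. With $V_0=a\tau R-a\kappa\tau^2R^2$, we obtain

$$\left|V-V_0+a\kappa\tau^2\sum z_i(d_i-z_i)\right|\le9\tau^3L^3.\tag{12}$$

Suppose some subset has sum $R$. Take $z_i=(1-\zeta)d_i$ on it and $z_i=0$ off it, with $\zeta$ fixed by the budget. Then $0\le\zeta\le\tau L$, and the sum in (12) is at most $\tau L^3$. Hence

$$\max V\ge V_0-10\tau^3L^3\ge V_0-a\kappa\tau^2/20 .$$

Suppose no subset has sum $R$. Rounding each $z_i$ to the nearer of $0$ and $d_i$ produces an integer total other than $R$, so it moves the coordinates by at least $1-|Z-R|\ge1/2$ in all. Since $z_i(d_i-z_i)\ge\frac12\min(z_i,d_i-z_i)$, the sum in (12) is at least $1/4$. Hence

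$$\max V\le V_0-a\kappa\tau^2/5 .$$

Accuracy $\varepsilon=a\kappa\tau^2/10$ distinguishes the two cases. All the numbers have length polynomial in $m$ and in the Subset Sum instance, and the choice $m=N$ gives $n=2m-1$. Q.E.D.

Part (b) concerns high accuracy, and does not exclude approximation in time polynomial in $1/\varepsilon$.

**§5. Questions with unequal marks.** Suppose now that question $i$ carries $w_i\in\{1,\dots,W\}$ marks. Let $T=\sum w_iX_i$, and let $G(p)=P(T\ge r)$ for an integer pass mark $r$. The exact algebra of §2 is lost, but an analogue of case (iii) survives for large $n$. We assume:

(A) *The values that occur at least $\beta n$ times among the $w_i$ have greatest common divisor 1.*

**LEMMA 4.** *Given $\kappa,\eta,\beta>0$ and $W$, there are $c>0$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that* (A) *holds, that $p\in[\eta,1-\eta]^n$, and that $e^{-2cn}\le G(p)\le1-e^{-2cn}$. Then all $G_i>0$, and*

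$$\sum G_{il}u_iu_l\le\kappa\sum G_iu_i^2\qquad\text{whenever }\sum G_iu_i=0 .$$

***Proof.*** Below, $C$, $c'$ and the implied constants depend only on $\eta,\beta,W$. Put $M_i(\zeta)=q_i+p_ie^{w_i\zeta}$ and $M=\prod M_i$. On the real interval $[-1,1]$, the function $(\log M)''$ is of exact order $n$. Hoeffding's inequality and the assumption on $G$ give $|r-ET|\le1+Wn\sqrt c$. Thus, for any given $\theta_0\in(0,1]$, if $c$ is small and $n$ is large, the equation $(\log M)'(\theta)=r$ has a root with $|\theta|\le\theta_0$.

Write $\zeta=\theta+\mathrm i\xi$ and $\varphi(\xi)=e^{-\mathrm ir\xi}M(\zeta)/M(\theta)$. This is the characteristic function of $T-r$ under the tilted law, for which $T-r$ has mean 0 and variance of order $n$. Each factor satisfies

$$|M_i(\zeta)/M_i(\theta)|^2\le1-c'\sin^2(w_i\xi/2).$$

By (A), then, $|\varphi(\xi)|\le e^{-c'n\xi^2}$ for $|\xi|\le\pi$. For large $n$ such a bound also holds with one or two factors omitted. The central limit theorem and dominated convergence show, uniformly, that

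$$J=\int_{|\xi|\le1/W}\varphi(\xi)\,d\xi$$

is positive and of exact order $n^{-1/2}$.

Let $b_i(\zeta)=\left(e^\zeta+\dots+e^{w_i\zeta}\right)/M_i(\zeta)$. For $|\xi|\le1/W$ we have $\operatorname{Re}M_i\ge\eta$, so $|b_i|$ and $|b_i'|$ are at most $C$ there. Also $b_i(\theta)\ge1/C$.

Now $G_i$ is the probability that $r-w_i\le T-w_iX_i\le r-1$. Put $Q=e^{-r\theta}M(\theta)/2\pi$. Fourier inversion gives, with integrals over $|\xi|\le1/W$ and $i\ne l$,

$$\frac{G_i}{Q}=\int b_i\varphi\,d\xi+O(e^{-c'n})=b_i(\theta)J+O(1/n),\tag{13}$$

$$\frac{G_{il}}{Q}=\int(1-e^{-\zeta})\,b_ib_l\,\varphi\,d\xi+O(e^{-c'n}).\tag{14}$$

In particular, $G_i\ge Qn^{-1/2}/C$ for large $n$.

Normalize $\sum u_i^2=1$, so that $\sum|u_i|\le\sqrt n$, and put $U(\xi)=\sum u_ib_i(\zeta)$. The condition $\sum G_iu_i=0$ and (13) give $|U(0)|\le C$. Hence $|U(\xi)|\le C(1+\sqrt n\,|\xi|)$. Since $G_{ii}=0$, formula (14) yields

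$$\begin{aligned}\frac1Q\sum G_{il}u_iu_l&=\int(1-e^{-\zeta})\Big(U^2-\sum u_i^2b_i^2\Big)\varphi\,d\xi+O(ne^{-c'n})\\&\le C\int(\theta_0+|\xi|)(1+n\xi^2)e^{-c'n\xi^2}d\xi+O(ne^{-c'n})\\&\le Cn^{-1/2}\left(\theta_0+n^{-1/2}\right).\end{aligned}$$

Thus $\sum G_{il}u_iu_l\le C(\theta_0+n^{-1/2})\sum G_iu_i^2$. Choose $\theta_0$ small, then $c$, then $n_0$. Q.E.D.

**THEOREM 4.** *Fix $0<\gamma<1$, $\eta,\beta>0$ and $W$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and every pass mark. Assume* (A), *let the $p_i$ be of class $\gamma$ with values in $[\eta,1-\eta]$, and put $V(x)=G(p(x))$. Then $\{V\ge v\}$ is convex for $e^{-cn}\le v\le1-e^{-cn}$, and (9) holds whenever $V(x^*)$ lies in this range and $V(x)>V(x^*)$.*

***Proof.*** Apply Lemma 4 with $\kappa=(1-\gamma)/2$. Consider $\tilde G(y)=G(\psi(y))$ on the cube $[g_\gamma(\eta),g_\gamma(1-\eta)]^n$, with bottom corner $y^-$ and top corner $y^+$. By (10) and the lemma, the restriction of $\tilde G$ to a segment has negative second derivative at any stationary point whose value lies in $[e^{-2cn},1-e^{-2cn}]$.

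Suppose that $\tilde G\ge v$ at the ends of a segment $\ell(t)$, but that its minimum on the segment is smaller than $v$. Choose $v'<v$ exceeding both that minimum and $e^{-2cn}$. The quantity

$$\min_t\tilde G\big((1-s)\ell(t)+sy^+\big)$$

is continuous in $s$. It is below $v'$ at $s=0$ and at least $v$ at $s=1$, so it equals $v'$ for some $s<1$. By monotonicity, $\tilde G\ge v$ at the ends of the corresponding segment. The minimum $v'$ is therefore interior, which contradicts the preceding paragraph. So $\{\tilde G\ge v\}$ is convex.

To obtain (11) for $\tilde G$, use the point $(1-\varepsilon)y+\varepsilon y^-$ in place of $(1-\varepsilon)y$. It lies in $\{\tilde G\ge\tilde G(y^*)\}$ for small $\varepsilon$, while $y\ne y^-$ and all partial derivatives at $y^*$ are positive. The rest is as in Theorem 1. Q.E.D.

**§6. Two opponents.** So far no one has worked against the student. In an election, candidates A and B choose $a$ and $b$ from non-empty compact convex subsets of Euclidean spaces. Each of $n=2m-1$ voters independently supports A with a probability $p_i(a,b)$, assumed continuous, and otherwise supports B. Then A maximizes, and B minimizes, $V(a,b)=F(p(a,b))$.(2)

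---

(2) When the objective is the expected number of votes, concavity gives an equilibrium at once; see Hinich, Ledyard and Ordeshook (1972). For the probability of winning, see Lindbeck and Weibull (1987) and Snyder (1989). Duggan (2000) and Patty (2005) compare the two objectives through local equilibria, and Kuang, Lu and Zhu (2026) treat concave odds.

---

We call the game *of class $\gamma$* if each $p_i$ is of class $\gamma$ in $a$ and each $1-p_i$ is of class $\gamma$ in $b$. We call it *symmetric* if the strategy sets coincide and $p_i(a,b)+p_i(b,a)=1$.

**THEOREM 5.** (a) *A game of class 0 has an equilibrium in pure strategies.*

(b) *Let the game be of class $\gamma\in(0,1)$, with $\eta\le p_i\le1-\eta$, and let $n$ be so large that the $\delta$ of (8) is below $1/2$. Then either there is a pure equilibrium, or one candidate has a strategy that wins with probability at least $1-\delta$ against every reply.*

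(c) *If the game in* (a) *or* (b) *is symmetric, pure equilibria exist, and they are exactly those of the game in which the candidates maximize their expected votes.*

(d) *Statement* (b) *also holds for weighted voting with any quota, if the weights are as in Theorem 4 and $n$ is sufficiently large, with $\delta=e^{-cn}$.*

***Proof.*** The probability that B wins is $F(1-p_1,\dots,1-p_n)$, so Theorem 1 applies to both candidates. We use the theorem of Sion (1958): a continuous function on a product of compact convex sets, quasi-concave in the first argument and quasi-convex in the second, has a saddle point. This proves (a).

For (b), let $\hat V=\min(\max(V,\delta),1-\delta)$. By Theorem 1(iii), Sion's theorem applies to $\hat V$, and gives a saddle point $(a^*,b^*)$. If its value lies strictly between $\delta$ and $1-\delta$, it is a saddle point of $V$. If the value is $1-\delta$, then $V(a^*,b)\ge1-\delta$ for every $b$. If the value is $\delta$, the corresponding statement holds for B. The same argument proves (d), by Theorem 4, since B also wins by reaching a quota.

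For (c), note that $V(b,b)=1/2$. Neither candidate can guarantee more than $1/2$, so an equilibrium exists. Under either objective, the equilibria are the pairs of strategies that cannot be beaten. It is thus enough to show that the same strategies $b$ can be beaten in both games.

Fix $b$, and put $a_t=b+t(a-b)$. At $a=b$ all the $p_i$ equal $1/2$, and all the $F_i$ are equal and positive. Suppose that $\sum p_i(a,b)>n/2$. Concavity gives $p_i(a_t,b)\ge\frac12+t(p_i(a,b)-\frac12)$, so $V(a_t,b)>1/2$ for small $t>0$.

Conversely, suppose that $V(a,b)>1/2$. Put $y_i=g_\gamma(p_i(a,b))$ and $y_0=g_\gamma(1/2)$. By (11), $\sum(y_i-y_0)>0$. Hence, for small $t>0$,

$$\sum p_i(a_t,b)\ge\sum\psi\big(y_0+t(y_i-y_0)\big)>n/2 .$$

Q.E.D.

In the second alternative of (b), the guaranteeing strategy and any reply form a pair from which neither side can gain more than $\delta$.

Concavity alone does not suffice for (b) or (c), however large the electorate (compare Duggan, 2000). Let $n\ge3$, let both candidates choose points of the unit simplex, and put $p_i=\frac12+\frac14(a_i-b_i)$. Given $b$, say with $b_1>0$, take $a=b+4u$, where $u=t(1-n,1,\dots,1)$ and $t>0$ is small. Since $F-\frac12$ is odd about the centre of the cube, and $\sum u_i=0$,

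$$V(a,b)=\tfrac12+\tfrac13\,d\sum u_i^3+O(t^5).$$

Here $d$ is the second central difference, at its mode, of the binomial distribution with parameters $n-3$ and $1/2$. Both $d$ and $\sum u_i^3$ are negative. Every $b$ can therefore be beaten, and there is no pure equilibrium.

We close with the part of the student's problem that remains open. Give the linear model unequal reading times, $f_i(x)=\min(x/c_i,1)$ with $c_1\le\dots\le c_n$, and let $m\ge2$. Theorems 1 and 3 solve it for

$$\alpha\le c_1+\dots+c_{m-2}+c_{m-1}/m,$$

and passing is certain for $\alpha\ge c_1+\dots+c_m$. Between these budgets lies the window in which Grofman and Owen saw the number of topics studied fall from $n$ to $m$. For general concave curves, Theorem 3 shows that the problem becomes hard as soon as the expected score can enter this window. We do not know whether the same is true of these linear curves.
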